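# Federated Residual Learning with Frozen Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated residual learning, a server and its clients fit a global model and local models against each other's predictions. The cheapest form of empirical risk minimization (ERM) in this setting stores each prediction once and never recomputes it. We ask how quickly these frozen residuals should be forgotten, and how much forgetting can achieve. For smooth convex losses, the worst-case average regret without forgetting is $\Theta(1/\log T)$. Under the best forgetting schedule it is $\widetilde\Theta(T^{-1/5})$, whereas recomputation gives $\widetilde O(T^{-1/2})$. The lower bound uses one four-parameter instance that defeats all schedules by turning zero-mean sampling noise into a steady drift away from the optimum. We also determine the optimal exponents under ridge regularization and under blockwise strong convexity. For linear regression, forgetting restores the rate $\widetilde O(T^{-1/2})$.

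## 1 Introduction

Agarwal, Langford and Wei (2020) proposed a federated system in which every prediction combines a shared global model with a private local one. Their ERM algorithm has average regret $\widetilde O(T^{-1/2})$. It is expensive, because each party re-evaluates the other's newest model on all past data, and so clients must disclose their local features and models.

The same paper describes a cheaper rule. Each sample is stored with the other party's prediction at the time it arrived, and ERM is run on these stored pairs. We call the stored predictions *frozen residuals*. The authors relate this rule to fictitious play, show a simulation in which it is very slow, and leave it unanalyzed.

Since old residuals come from poor models, an obvious remedy is to discount them. Discounting also reduces the effective sample size. This leads to our question: *what is the best rate that any forgetting schedule can obtain from frozen residuals?* In fixed dimension, we find the following.

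1. Without forgetting, the rule always converges, and its worst-case rate is $\Theta(1/\log T)$.
2. With the best schedule, the rate is $\widetilde\Theta(T^{-1/5})$.
3. If each party's own problem is $\kappa$-strongly convex, the rate is $\widetilde\Theta(\min\{T^{-1/5},(\kappa T)^{-1/3}\})$. On general losses, an optimally tuned ridge penalty gives $\widetilde\Theta(T^{-1/4})$.
4. For linear regression, forgetting gives $\widetilde O(T^{-1/2})$.

The main result is the lower bound in item 2. With a memory of $m$ samples, each party responds to the other with error about $m^{-1/2}$. Our upper bound takes a square root of this error, which may look like slack in the analysis. We show that i.i.d. noise really does hold the pair of models at excess loss about $m^{-1/4}$.

### 1.1 Related work

Monderer and Shapley (1996) proved that fictitious play converges in finite games with identical interests, and Lambert et al. (2005) treated a sampled version. In continuous time, convergence is generically exponential (Swenson and Kar, 2017). In discrete time it can take a number of rounds exponential in the number of actions (Panageas et al., 2023). These results concern equilibria of finite games. We are not aware of earlier rates for the stochastic, jointly convex problem studied here, or of a lower bound for it that covers all discount schedules.

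Our upper bound combines the Monderer–Shapley potential with a mixed-strategy version of the sufficient-decrease inequality for alternating minimization (Beck, 2015), which Agarwal et al. (2020) also use. Collina et al. (2025) give a similar square-root relation between one party's possible improvement and the joint one. Such inequalities say how poor an approximate equilibrium *can* be. They do not say whether exact ERM on i.i.d. data is driven to a poor one.

Discounting stale statistics is standard in online EM (Neal and Hinton, 1998; Cappé and Moulines, 2009), dictionary learning (Mairal et al., 2010), and stochastic majorization-minimization (Mairal, 2013). In those methods the frozen variable is optimized separately for each sample, so each stored function is a tight upper bound on that sample's loss. Here both variables are learned, and that property fails. The mechanism behind our $1/\log T$ lower bound is the familiar weakness of $1/t$ step sizes (Nemirovski et al., 2009).

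The main construction borrows two ideas from outside learning theory. Brownian motors rectify unbiased noise into motion (Reimann, 2002), and the nonholonomic integrator converts the area of a loop into a displacement (Brockett, 1983).

## 2 Problem Setting

There are $P$ clients. The global model is $u\in\mathbb R^d$ and the local model of client $i$ is $v_i\in\mathbb R^{d_i}$. Each model lies in the Euclidean ball of radius $D$, and all minimizations are over these balls. Write $v=(v_1,\dots,v_P)$ and $w=(u,v)$.

In round $t$, client $i$ draws a sample that defines a loss $\ell_{i,t}(u,v_i)$. Samples are independent, and identically distributed within each client. The loss depends on the models only through their predictions. Thus the label, the global features and the local prediction are enough for the server to reconstruct $\ell_{i,t}(\cdot,v_i)$. Let
$$L_i=\mathbb E\,\ell_{i,t},\qquad f(w)=\frac1P\sum_{i=1}^P L_i(u,v_i),\qquad f_*=f(w_*)=\min f .$$
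If round $t$ is predicted with models $\hat w_t$ that depend only on earlier rounds, the expected average regret is
$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\big(\mathbb E f(\hat w_t)-f_*\big).$$
The round-trip delay is $\tau$. We index each global model by the round in which the clients receive it.

**Example 1 (Linear regression).** Here $\ell_{i,t}(u,v_i)=(y_{i,t}-u\cdot x^g_{i,t}-v_i\cdot x^l_{i,t})^2$, with labels and feature norms bounded by a constant.

**More notation and assumptions.** As in Agarwal et al. (2020), each loss takes values in $[0,1]$ and is jointly convex. Its gradient is $\gamma$-Lipschitz and has norm at most $G$. We treat $D,\gamma,G$ as constants and set
$$\bar d=\frac1P\Big(d+\sum_i d_i\Big)\ge1 .$$
A problem has *block curvature* $\kappa\in[0,1]$ if every $L_i$ is $\kappa$-strongly convex in $u$ for fixed $v_i$, and in $v_i$ for fixed $u$. Every problem has block curvature $0$. Positive block curvature does not imply joint strong convexity. Tildes hide powers of $\log T$.

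## 3 Algorithms

A *schedule* is a deterministic sequence $\lambda_t\in[0,1]$ with $\lambda_1=1$. At time $t$ it gives sample $s\le t$ the weight
$$a_{t,s}=\lambda_s\prod_{j=s+1}^t(1-\lambda_j),\qquad\text{so that }\sum_{s\le t}a_{t,s}=1 .$$
For any sequence $z_t$, write $\bar z_t=\sum_s a_{t,s}z_s=(1-\lambda_t)\bar z_{t-1}+\lambda_tz_t$. Schedules include polynomial weights, exponential discounting and restarts.

> **Algorithm 1 (ERM with frozen residuals).** Start from $w_1=0$, with $F_t\equiv0$ and $H_{i,t}\equiv0$ for $t\le0$. In round $t$, predict with $\bar w_t$ and set
> $$F_t=(1-\lambda_t)F_{t-1}+\frac{\lambda_t}{P}\sum_i\ell_{i,t}(\cdot,v_{i,t}),\qquad u_{t+1}\in\arg\min F_{t-\tau},$$
> $$H_{i,t}=(1-\lambda_t)H_{i,t-1}+\lambda_t\,\ell_{i,t}(u_t,\cdot),\qquad v_{i,t+1}\in\arg\min H_{i,t}.$$
> The server maintains $F$ and client $i$ maintains $H_i$. Ties are broken by any rule that does not use future samples.

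With $\lambda_t=1/t$, the iterates are those of the fictitious-play rule of Agarwal et al. (2020), constrained to the balls.

Predicting with $\bar w_t$ needs no extra communication. It prevents a convex analogue of the miscoordination described by Fudenberg and Kreps (1993). To see the danger, take $\ell(u,v)=(\|u+v\|-3/2)_+^2$ and unit vectors $e_2,\dots,e_T$ with pairwise inner products at most $1/8$. Such vectors exist in dimension $O(\log T)$. Then $u_t=v_t=e_t$ is a valid run under every schedule, and each of these pairs has excess loss $1/4$.

### 3.1 Upper bounds

**Theorem 1.** *Let $\tau\le T^{1/3}$.*

*(a) With $\lambda_t=1/t$,*
$$\mathrm{Reg}=O\Big(\frac1{\log T}+\frac{(\bar d\log T)^{1/4}}{T^{1/8}}\Big).$$
*For linear regression, this also holds when predicting with $w_t$.*

*(b) Suppose the block curvature is $\kappa$, and let*
$$r=\min\Big\{\Big(\frac{\bar d}{T}\Big)^{1/5},\Big(\frac{\bar d}{\kappa T}\Big)^{1/3}\Big\}.$$
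*With $\lambda_t=\max\{1/t,\,1/(rT)\}$, we have $\mathrm{Reg}=O(r\log T)$.*

The global dimension is shared among the clients through $\bar d$, and delays up to $T^{1/3}$ do not affect the bounds.

### 3.2 Lower bounds

Both lower bounds use one client and no delay. An *output* is any convex combination of $w_1,\dots,w_T$ with nonrandom coefficients. A bound for all outputs applies to the regret of both $w_t$ and $\bar w_t$, and also to tail averaging.

#### 3.2.1 No forgetting

**Theorem 2.** *For every $T\ge2$ there is a noiseless linear regression problem with $d=d_1=D=1$ on which, with $\lambda_t=1/t$, every output $\hat w$ satisfies $\mathbb Ef(\hat w)-f_*=\Omega(1/\log T)$.*

In fixed dimension, the original rule therefore needs $\exp(\Theta(1/\epsilon))$ rounds to guarantee average regret $\epsilon$.

#### 3.2.2 Arbitrary schedules

**Theorem 3.** *There are absolute constants $D,\gamma,G,\kappa_0,c,T_0>0$ with the following property. For every $T\ge T_0$ and $\kappa\in[0,\kappa_0]$, there is a problem with $d=d_1=2$ and block curvature $\kappa$ such that, for every schedule and every output $\hat w$,*
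$$\mathbb Ef(\hat w)-f_*\ \ge\ \frac{c}{\log^9T}\,\min\big\{T^{-1/5},(\kappa T)^{-1/3}\big\}.$$
*Every minimizer computed by Algorithm 1 on this problem is unique.*

The instance is fixed before the schedule, so the schedule may be tuned with full knowledge of the distribution. Each model makes a two-dimensional prediction, and the label is a random sign.

Informally, the construction works as follows when $\kappa=0$ and the memory is $m$. The global model has a nearly flat coordinate that swings with the sign of the recent noise. A coordinate of the local model follows it with a lag. The two coordinates therefore trace loops with a preferred orientation. A weak coupling converts the area of these loops into motion along a direction in which the two models offset each other. This motion can climb a slope of order $m^{-1/4}$.

A longer memory weakens the effect, but leaves only $T/m$ effective alternations and hence an error of order $m/T$. The two errors balance at $m=T^{4/5}$.

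### 3.3 Adding regularization

Suppose that each party adds $\frac\zeta2\|\cdot\|^2$ to its objective, for a common constant $\zeta\ge0$.

**Corollary 1.** *If $\tau\le T^{1/3}$, a suitable $\zeta$ and schedule give $\mathrm{Reg}=\widetilde O((\bar d/T)^{1/4})$. Conversely, for every large $T$ and every $\zeta$, there is a problem with $P=1$, $\tau=0$ and $d=d_1=2$ on which every schedule has $\mathrm{Reg}=\widetilde\Omega(T^{-1/4})$.*

## 4 Application: Linear Regression

The drift in Theorem 3 comes from a nonquadratic interaction between the models. For the squared loss, forgetting is much more effective.

**Theorem 4.** *In Example 1, the schedule $\lambda_t=\max\{1/t,((\bar d+\tau)T)^{-1/2}\}$ gives*
$$\mathrm{Reg}=\widetilde O\Big(\sqrt{(\bar d+\tau)/T}\Big).$$

No conditioning assumption is needed, and the global and local features may be perfectly collinear. For $\tau=O(\bar d)$, this matches the dependence on $\bar d$ and $T$ in the leading term of the ERM bound of Agarwal et al. (2020). Clients send neither their local features nor their local models.

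## 5 Conclusion

Forgetting improves the worst-case rate of ERM with frozen residuals from $1/\log T$ to $T^{-1/5}$, and no schedule gives a better exponent. The limitation belongs to the ERM rule, since the SGD algorithm of Agarwal et al. (2020) reaches $T^{-1/2}$ with the same messages.

Our lower bound covers data-independent schedules shared by the two parties. It does not settle adaptive or party-specific schedules, the optimal dependence on dimension, or the exponent for a particular scalar loss such as the logistic loss.

## References

- A. Agarwal, J. Langford, C.-Y. Wei. Federated residual learning. arXiv:2003.12880, 2020.
- A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 2015.
- R. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 1983.
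- O. Cappé, E. Moulines. On-line expectation–maximization algorithm for latent data models. *JRSS B*, 2009.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: tractable information aggregation via agreement. arXiv, 2025.
- D. Fudenberg, D. Kreps. Learning mixed equilibria. *Games Econ. Behav.*, 1993.
- T. Lambert, M. Epelman, R. Smith. A fictitious play approach to large-scale optimization. *Oper. Res.*, 2005.
- J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS*, 2013.
- J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 2010.
- D. Monderer, L. Shapley. Fictitious play property for games with identical interests. *J. Econ. Theory*, 1996.
- R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
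- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- I. Panageas, N. Patris, S. Skoulakis, V. Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.
- A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 2002.
- B. Swenson, S. Kar. On the exponential rate of convergence of fictitious play in potential games. *Allerton*, 2017.

# Appendix

The appendix contains:

- A. Proofs for Theorem 1 (upper bounds)
- B. Proof for Theorem 2 (no forgetting)
- C. Proofs for Theorem 3 and Corollary 1 (arbitrary schedules)
- D. Proof for Theorem 4 (linear regression)

Throughout, $\Lambda_t=\sum_{1\le s\le t}\lambda_s$, which is zero for $t\le0$, and $\sigma_t^2=\sum_sa_{t,s}^2\in[1/t,1]$. In a calculation that passes from time $t$ to $t+1$, we abbreviate $\lambda_{t+1}$ to $\lambda$.

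## A Proofs for Theorem 1

**Definition 1.** Let $K=16\gamma D^2+4$, and define
$$f^g_t(u)=\sum_sa_{t,s}f(u,v_s),\qquad f^l_t(v)=\sum_sa_{t,s}f(u_s,v),$$
$$\Phi_t=\sum_{s,s'}a_{t,s}a_{t,s'}f(u_s,v_{s'})-f_*,\qquad \Gamma_t=2(\Phi_t+f_*)-\min f^g_t-\min f^l_t,$$
$$\varepsilon_t=f^g_t(u_{t+1})-\min f^g_t+f^l_t(v_{t+1})-\min f^l_t,\qquad \eta_t=\sigma_t\sqrt{\bar d\log T}+\Lambda_t-\Lambda_{t-\tau}.$$

By convexity, $0\le f(\bar w_t)-f_*\le\Phi_t\le1$.

**Lemma 1.** $\Gamma_t\ge\Phi_t^2/K$.

*Proof.* Fix the history. Draw $U$ from $(u_s)$ and $V$ from $(v_s)$ independently, with probabilities $a_{t,s}$. Put
$$X=\mathbb E[\nabla_uf(U,V)\cdot(U-u_*)],\qquad Y=\mathbb E[\nabla_vf(U,V)\cdot(V-v_*)].$$
Joint convexity gives $X+Y\ge\Phi_t$. For $\theta\in[0,1]$, independence and smoothness give
$$\min f^g_t\le\mathbb Ef\big((1-\theta)U+\theta u_*,V\big)\le\Phi_t+f_*-\theta X+2\gamma D^2\theta^2 .$$
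The same holds for $f^l_t$ with $Y$ in place of $X$. Hence $\Gamma_t\ge\theta\Phi_t-K\theta^2/4$. Take $\theta=2\Phi_t/K$. ∎

**Lemma 2.** $\mathbb E\varepsilon_t=O(\min\{\eta_t,\eta_t^2/\kappa\})$.

*Proof.* Fix $u$ and a unit vector $z$. Since $v_s$ depends only on earlier rounds, $z\cdot(\nabla F_t(u)-\nabla f^g_t(u))$ is a sum of martingale differences indexed by $(s,i)$ and bounded by $2Ga_{t,s}/P$. By Azuma's inequality it is sub-Gaussian with variance proxy $4G^2\sigma_t^2/P$. Take a union bound over a $1/T$-net for $u$ and a $1/2$-net for $z$, and integrate the tail. This gives
$$\mathbb E\sup_u\|\nabla F_t(u)-\nabla f_t^g(u)\|^2=O\big(\sigma_t^2d\log T/P+T^{-2}\big).$$
The last $\tau$ rounds have total weight at most $\Lambda_t-\Lambda_{t-\tau}$, so
$$\sup_u\|\nabla F_t(u)-\nabla F_{t-\tau}(u)\|\le2G(\Lambda_t-\Lambda_{t-\tau}).\tag{1}$$

Let $E_0=\sup\|\nabla F_{t-\tau}-\nabla f^g_t\|$ and $E_i=\sup\|\nabla H_{i,t}-\sum_sa_{t,s}\nabla_{v_i}L_i(u_s,\cdot)\|$. The same net argument gives $\mathbb EE_i^2=O(\sigma_t^2d_i\log T)$. Therefore
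$$\mathbb E\Big[E_0^2+\frac1P\sum_iE_i^2\Big]=O(\eta_t^2).$$
By first-order optimality of $u_{t+1}$, every feasible $u$ satisfies
$$f^g_t(u_{t+1})-f^g_t(u)\le E_0\|u_{t+1}-u\|-\frac\kappa2\|u_{t+1}-u\|^2\le\min\Big\{2DE_0,\frac{E_0^2}{2\kappa}\Big\}.$$
The function $f^l_t$ is an average of separate functions of the $v_i$, and the same inequality applies to each of them with $E_i$. Summing and taking expectations proves the lemma. ∎

**Lemma 3.** *For $1\le n<t\le T$,*
$$\mathbb E\Phi_t\le\frac K{\Lambda_t-\Lambda_n}+O\Big(\max_{n\le s<t}\Big[\min\big\{\sqrt{\eta_s},\,\eta_s/\sqrt\kappa\big\}+\sqrt{\lambda_{s+1}}\Big]\Big).$$

*Proof.* Expanding the double sum gives
$$\Phi_{s+1}+f_*=(1-\lambda)^2(\Phi_s+f_*)+\lambda(1-\lambda)\big(f^g_s(u_{s+1})+f^l_s(v_{s+1})\big)+\lambda^2f(w_{s+1}).$$
Since $0\le f\le1$, it follows that $\Phi_{s+1}\le\Phi_s-\lambda(\Gamma_s-\varepsilon_s)+2\lambda^2$.

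Let $x_s=\mathbb E\Phi_s$ and $B^2=K\max_{n\le s<t}(\mathbb E\varepsilon_s+2\lambda_{s+1})$. We claim that $x_t\le B+K/(\Lambda_t-\Lambda_n)$, and we may assume $B\le1$. Lemma 1 and Jensen's inequality give
$$x_{s+1}-B\le(x_s-B)\big(1-\lambda(x_s+B)/K\big).$$
The last factor lies in $[0,1]$. Thus $y_s=(x_s-B)_+$ satisfies $y_{s+1}\le y_s(1-\lambda y_s/K)$. Either $y_t=0$, or $1/y_{s+1}\ge1/y_s+\lambda/K$ for all $n\le s<t$. The claim follows, and Lemma 2 bounds $B$. ∎

**Proof of Theorem 1.** A schedule of the form $\lambda_t=\max\{1/t,\lambda_*\}$ satisfies $(1-\lambda_{t+1})\lambda_t\le\lambda_{t+1}$. By induction,
$$a_{t,s}\le\lambda_t\quad\text{and hence}\quad\sigma_t^2\le\lambda_t.\tag{2}$$

(a) Take $n=\lceil\sqrt T\rceil$. For $s\ge n$ we have $\eta_s=O(\sqrt{\bar d\log T}\,T^{-1/4}+T^{-1/6})$. For $t\ge T^{3/4}$ we have $\Lambda_t-\Lambda_n=\Omega(\log T)$. Apply Lemma 3 to these rounds, and bound the excess loss of each earlier round by $1$.

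For linear regression, $f(w)-f_*$ is a sum of three nonnegative terms: a positive semidefinite quadratic form in $w-w_*$, and the linear terms $\nabla_uf(w_*)\cdot(u-u_*)$ and $\nabla_vf(w_*)\cdot(v-v_*)$. Since
$$w_{t+1}=(u_{t+1},\bar v_t)+(\bar u_t,v_{t+1})-\bar w_t,$$
the excess loss of $w_{t+1}$ is at most three times the total excess loss of the three points on the right. That total is at most $3\Phi_t+\varepsilon_t$, so the same regret bound holds.

(b) We may assume $r\le1$. Since $r\ge T^{-1/3}$, the value $\lambda_*=1/(rT)$ satisfies $\tau\lambda_*\le\sqrt{\lambda_*}$. Take $n=\tau+\lceil1/\lambda_*\rceil=O(rT)$. For $s\ge n$ we have $\eta_s=O(\sqrt{\bar d\lambda_*\log T})$.

By the definition of $r$, either $\bar d\lambda_*=r^4$ or $\bar d\lambda_*/\kappa=r^2$. In both cases $\sqrt{\lambda_*}\le r$, and Lemma 3 gives
$$\mathbb E\Phi_t\le\frac{KrT}{t-n}+O\big(r\sqrt{\log T}\big)\qquad(t>n).$$
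Averaging over $t$ completes the proof. ∎

## B Proof for Theorem 2

Let $\xi_t$ be independent uniform signs and let $r=1/(40\sqrt{1+\ln T})$. Take
$$\ell_t(u,v)=\tfrac19\big(r\xi_t-(1+r\xi_t)u+v\big)^2,\qquad u,v\in[-1,1].$$
Every loss vanishes at $(1,1)$, and $f(u,v)=\frac19\big((u-v)^2+r^2(1-u)^2\big)$.

The iterates $u_{t+1},v_{t+1}$ are the projections onto $[-1,1]$ of the solutions of
$$(1+r^2+2r\bar\xi_t)\,u=\bar v_t+r^2+\frac rt\sum_{s\le t}\xi_s(1+v_s),\qquad v=\bar u_t+\frac rt\sum_{s\le t}\xi_s(u_s-1).$$
Both sums are martingales with increments bounded by $2$. Using $|u_{t+1}|\le1$ and $\mathbb E|\bar\xi_t|\le t^{-1/2}$, we get
$$\mathbb E|u_{t+1}|\le\mathbb E|\bar v_t|+r^2+\frac{4r}{\sqrt t},\qquad \mathbb E|v_{t+1}|\le\mathbb E|\bar u_t|+\frac{2r}{\sqrt t}.$$

Let $m_t=\mathbb E|u_t|+\mathbb E|v_t|$. Then $m_{t+1}\le\bar m_t+r^2+6r/\sqrt t$, and so
$$\bar m_{t+1}\le\bar m_t+\frac{r^2+6r/\sqrt t}{t+1}.$$
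Since $m_1=0$ and $\sum_{t\ge1}\frac1{(t+1)\sqrt t}\le2$, we obtain $m_t\le r^2(1+\ln T)+18r\le\frac12$ for all $t\le T$. Every output therefore has $\mathbb E\hat u\le\frac12$. By Jensen's inequality, its expected excess loss is at least $r^2/36$. ∎

## C Proofs for Theorem 3 and Corollary 1

In this section $T$ is sufficiently large, and all implied constants are absolute. In particular, they do not depend on the schedule.

### C.1 The instance

Let $R=10\ln T$ and fix $\beta\in[RT^{-2/5},1]$. Define
$$\theta=R^{-3},\qquad\delta=\frac{(\beta T)^{-1/3}}R,\qquad\mu=\delta\theta,\qquad\omega=\frac{\delta}{\sqrt{\theta\beta}},\qquad h=\beta\omega .$$
Direct substitution gives
$$\delta,\omega\le1,\qquad T^{-1/2}\le h\le1,\qquad\delta^2/\omega=\theta h,\qquad\mu Th^2=\theta.\tag{3}$$
Let $\rho=c_0/(4R^2)$, where $c_0\le1$ is the absolute constant of Lemma 8. That lemma does not involve $\rho$.

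Fix a bounded odd $C^2$ function $\chi$ with $\chi(z)=z$ on $[-2,2]$, $0\le\chi'\le1$ and $|\chi''|\le\frac14$. Let
$$\psi(z)=\tfrac\beta2z^2+\tfrac12(|z|-1)_+^2 .$$
Write the global model as $u=(x,x')$ and the local model as $v=(y,y')$. Put $p=\tanh(x'/\omega)$ and $q=\chi(y'/\delta)$. For a uniform sign $\xi$, the loss is
$$\begin{aligned}\ell(u,v;\xi)={}&\tfrac12(x-y)^2+\tfrac\mu2\big[(x+\rho)^2+(y+\rho)^2\big]+\psi(x')-\xi x'+\tfrac12y'^2\\&-\delta^2pq+\theta\delta^2\,p\,(q-24\xi)\sin\frac{x-y}{\delta}.\end{aligned}\tag{4}$$
We take $D=30$. The variable $p$ follows the noise, $q$ follows $p$, and the last term is the coupling. Its part involving $24\xi$ serves to handle rounds with large $\lambda_t$.

**Lemma 4.** *The loss (4) has an $O(1)$-Lipschitz gradient, and its value and gradient are $O(1)$ on the feasible set. It remains convex after subtracting*
$$\tfrac14(x-y)^2+\tfrac\beta4x'^2+\tfrac14y'^2+\tfrac\mu2(x^2+y^2).$$
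*Its expectation $f$ satisfies $f-f_*\ge\frac\mu4(x+y+2\rho)^2$.*

*Proof.* Set aside the term with coefficient $\mu/2$, the linear term $-\xi x'$, and $\frac12(|x'|-1)_+^2$. These are convex and smooth. In the variables $Z=((x-y)/\delta,\ x'/\omega,\ y'/\delta)$, the remainder is $\delta^2$ times
$$\tfrac12\big(Z_1^2+Z_2^2/\theta+Z_3^2\big)-\tanh(Z_2)\chi(Z_3)+\theta\tanh(Z_2)\big(\chi(Z_3)-24\xi\big)\sin Z_1 .$$
The Hessian of the last term is $O(\theta)$. The Hessian form of the middle term, evaluated at a vector $z$, has absolute value at most
$$O(z_2^2)+2|z_2z_3|+\tfrac14z_3^2\le O(z_2^2)+\tfrac38z_3^2 .$$
For small $\theta$, the full Hessian therefore lies between $\frac12$ and $2$ times $\mathrm{diag}(1,1/\theta,1)$. Returning to the original variables proves the convexity and smoothness claims. The value and gradient are $O(1)$ at the origin, and hence on the feasible set.

The gradient of $f$ vanishes at $u=v=(-\rho,0)$. The convexity claim then gives $f-f_*\ge\frac\mu2[(x+\rho)^2+(y+\rho)^2]$, which implies the last statement. ∎

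Adding a constant and dividing by an absolute constant $C_0$ puts the loss in $[\frac14,\frac34]$ without changing the iterates. The normalized problem has block curvature $\beta/(2C_0)$. We work with (4) until the end.

### C.2 The dynamics

Define $g(z)=\tanh\big((\psi')^{-1}(z)/\omega\big)$. This function is odd, increasing and $1/h$-Lipschitz. It equals $\tanh(z/h)$ for $|z|\le h$. Consequently,
$$zg(z)\ge\tfrac34|z|\min\{1,|z|/h\}\ge\tfrac34z^2\qquad(|z|\le1).\tag{5}$$

**Lemma 5.** *All minimizers are unique, $|p_t|\le1$ and $|q_t|\le2$. Moreover,*
$$p_{t+1}=g(\bar\xi_t)+O(\theta),\qquad q_{t+1}=\bar p_t+O(\theta),\tag{6}$$
$$(1+\mu)(x_{t+1}+\rho)=\bar y_t+\rho-\mu\sum_sa_{t,s}\,p_{t+1}(q_s-24\xi_s)\cos\frac{x_{t+1}-y_s}\delta,\tag{7}$$
$$(1+\mu)(y_{t+1}+\rho)=\bar x_t+\rho+\mu\sum_sa_{t,s}\,p_s(q_{t+1}-24\xi_s)\cos\frac{x_s-y_{t+1}}\delta.\tag{8}$$
*In particular, $|x_{t+1}-\bar y_t|+|y_{t+1}-\bar x_t|=O(\mu)$.*

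*Proof.* Uniqueness follows from Lemma 4. We show by induction that the iterates stay in the box
$$|x+\rho|,\,|y+\rho|\le27,\qquad|x'|\le3,\qquad|y'|\le2\delta,$$
which lies inside the feasible set. On this box, $q=y'/\delta$.

Consider the outward partial derivative of a party's objective on each face of its box.

- On the $x$ and $y$ faces it is at least $27\mu-26\mu$.
- On the $x'$ faces it is at least $2-1-O(\delta^2/\omega)$.
- On the $y'$ faces it is at least $\delta(2-1-\theta)$.

All three quantities are positive. The minimizer over the box is therefore stationary, and by convexity it is the minimizer over the ball.

Stationarity in $x$ and $y$ gives (7) and (8). Stationarity in $y'$ gives the second part of (6). By (3), stationarity in $x'$ gives $\psi'(x'_{t+1})=\bar\xi_t+O(\theta h)$. The first part of (6) follows because $g$ is $1/h$-Lipschitz. ∎

The next lemma will let us replace the cosines by $1$.

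**Lemma 6.** *Let $W_t=\sum_sa_{t,s}(|x_s-\bar x_t|+|y_s-\bar y_t|)$. For $1\le n<m\le T$,*
$$\sum_{t=n}^{m-1}\lambda_{t+1}W_t=O\big(1+\mu(\Lambda_m-\Lambda_n)\big).$$

*Proof.* Let $\Delta_t=|\bar x_t-\bar y_t|$. The triangle inequality and Lemma 5 give
$$\begin{aligned}W_{t+1}&\le(1-\lambda)W_t+2\lambda(1-\lambda)\big(|x_{t+1}-\bar x_t|+|y_{t+1}-\bar y_t|\big)\\&\le(1-\lambda)W_t+4\lambda(1-\lambda)\Delta_t+O(\lambda\mu),\\ \Delta_{t+1}&\le|1-2\lambda|\Delta_t+O(\lambda\mu)\le\big(1-2\lambda(1-\lambda)\big)\Delta_t+O(\lambda\mu).\end{aligned}$$
Hence $\lambda W_t\le(W_t+2\Delta_t)-(W_{t+1}+2\Delta_{t+1})+O(\lambda\mu)$. Sum over $t$ and use $W_n+2\Delta_n=O(1)$. ∎

### C.3 The drift

**Definition 2.** Set $p_1^\circ=q_1^\circ=0$, and define
$$p^\circ_{t+1}=g(\bar\xi_t),\qquad P_t=\sum_sa_{t,s}p^\circ_s,\qquad q^\circ_{t+1}=P_t,\qquad Q_t=\sum_sa_{t,s}q_s^\circ .$$
Define the lag, the drift and the activity by
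$$e_t=P_t-Q_t,\qquad J_t=P_tq^\circ_{t+1}-p^\circ_{t+1}Q_t+24\,\bar\xi_tg(\bar\xi_t),\qquad A_t=\lambda_{t+1}\mathbb Ee_t^2+\lambda_{t+1}^2 .$$

The variables $p^\circ_t,q^\circ_t,P_t,Q_t$ lie in $[-1,1]$. By (6), they are within $O(\theta)$ of $p_t,q_t,\bar p_t,\bar q_t$ respectively. We first show that the drift accumulates in one direction under every schedule.

**Lemma 7.** *For $1\le n<m\le T$,*
$$\sum_{t=n}^{m-1}\lambda_{t+1}\mathbb EJ_t\ge\sum_{t=n}^{m-1}A_t-13 .$$

*Proof.* We have $Q_{t+1}-Q_t=\lambda e_t$, $|e_t|\le2$ and $|e_{t+1}-e_t|\le4\lambda$. Therefore
$$\begin{aligned}\lambda(P_tq^\circ_{t+1}-p^\circ_{t+1}Q_t)&=P_tQ_{t+1}-P_{t+1}Q_t\\&=e_tQ_t-e_{t+1}Q_{t+1}+\lambda e_t(e_t+e_{t+1})\\&\ge e_tQ_t-e_{t+1}Q_{t+1}+2\lambda e_t^2-8\lambda^2 .\end{aligned}$$
The identity $\sigma_{t+1}^2=(1-\lambda)^2\sigma_t^2+\lambda^2$ implies
$$\lambda^2\le\sigma_{t+1}^2-\sigma_t^2+2\lambda\sigma_t^2.\tag{9}$$
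Together with (5), this gives
$$24\lambda\,\mathbb E[\bar\xi_tg(\bar\xi_t)]\ge18\lambda\sigma_t^2\ge9\lambda^2-9(\sigma_{t+1}^2-\sigma_t^2).$$
Add the two estimates and sum over $t$. The telescoping terms contribute at least $-4-9$. ∎

Next we show that a schedule can avoid activity only by spending many samples.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1]$ such that, for $1\le n<m\le T$,*
$$\sum_{t=n}^{m-1}A_t\ge\frac{c_0}{R^2}(\Lambda_m-\Lambda_n)-O(1+Th^2).$$

*Proof.* Let $n_0=n$, and let $n_j$ be the first index with $\Lambda_{n_j}\ge\Lambda_{n_{j-1}}+R$. This produces $N\ge(\Lambda_m-\Lambda_n)/(R+1)-1$ complete blocks $[n_{j-1},n_j]$ inside $[n,m]$. Call a block *noisy* if it contains a time $t$ with $\sigma_t\ge h$.

For a block that is not noisy, Cauchy–Schwarz and (9) give
$$\frac{R^2}{n_j-n_{j-1}}\le\sum_{t=n_{j-1}}^{n_j-1}\lambda_{t+1}^2\le(2R+3)h^2 .$$
Such a block has length at least $h^{-2}$, so there are at most $Th^2$ of them. It now suffices to prove that every noisy block with $2\le j\le N-1$ satisfies
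$$\sum_{t=n_{j-2}}^{n_{j+1}-1}A_t=\Omega(1/R),\tag{10}$$
because each $t$ occurs in at most three of these sums.

If some $\lambda_{t+1}$ in (10) exceeds $\frac14$, the claim is immediate. Assume otherwise. Within this range of times, $\pi(s,t)=\prod_{i=s+1}^t(1-\lambda_i)$ then satisfies
$$e^{-2(\Lambda_t-\Lambda_s)}\le\pi(s,t)\le e^{-(\Lambda_t-\Lambda_s)}.$$

*Step 1: find an interval with a stable noise level.* Start at a time in block $j$ with $\sigma_t\ge h$. Repeatedly advance to the first time at which $\Lambda$ has grown by at least $3$. Each advance increases $\Lambda$ by at most $4$. Since $h\ge T^{-1/2}$ and $\sigma_t\le1$, the value of $\sigma$ can double on at most $\frac12\log_2T$ consecutive advances. As $4(1+\frac12\log_2T)\le R$, we find times $n_{j-1}\le k<l\le n_{j+1}$ with
$$3\le\Lambda_l-\Lambda_k\le4,\qquad\sigma_k\ge h,\qquad\sigma_l\le2\sigma_k .$$
For $k\le s\le l$ we also have $\sigma_s\ge\pi(k,s)\sigma_k\ge e^{-8}\sigma_k$.

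*Step 2: $Q_l$ is correlated with the recent noise.* Let $X=\bar\xi_l/\sigma_l$, so that $\mathbb EX^2=1$. If $s\le l$ and $Z$ is a function of $\xi_1,\dots,\xi_s$, then
$$\mathbb E[ZX]=\pi(s,l)\,\mathbb E[Z\bar\xi_s]/\sigma_l.\tag{11}$$
In particular, $\mathbb E[p^\circ_{s+1}X]\ge0$ for all $s\le l$.

Since $\mathbb E\bar\xi_s^4\le3\sigma_s^4$, the Paley–Zygmund inequality gives $\Pr(|\bar\xi_s|\ge\sigma_s/2)\ge3/16$. By (5) and Step 1, $\mathbb E[\bar\xi_sg(\bar\xi_s)]=\Omega(\sigma_k)$ for $k\le s\le l$. For these $s$, (11) gives $\mathbb E[p^\circ_{s+1}X]\ge c_1$ with an absolute constant $c_1>0$.

Let $k'$ be the first time with $\Lambda_{k'}\ge\Lambda_k+1$, so that $\Lambda_l-\Lambda_{k'}\ge1$. We have $\mathbb E[P_sX]\ge0$ for all $s\le l$, and
$$\mathbb E[P_sX]\ge c_1(1-\pi(k,s))\ge c_1/2\qquad(k'\le s\le l).$$
Averaging once more gives $\mathbb E[Q_lX]\ge\frac{c_1}2(1-\pi(k',l))\ge c_1/4$.

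*Step 3: $Q$ has moved.* Let $s_0=n_{j-2}$. By (11), $|\mathbb E[Q_{s_0}X]|\le e^{8-R}\sqrt T\le c_1/8$. Thus $\mathbb E[(Q_l-Q_{s_0})X]\ge c_1/8$. Two applications of Cauchy–Schwarz give
$$\frac{c_1^2}{64}\le\mathbb E(Q_l-Q_{s_0})^2=\mathbb E\Big(\sum_{t=s_0}^{l-1}\lambda_{t+1}e_t\Big)^2\le3(R+1)\sum_{t=s_0}^{l-1}A_t .$$
This proves (10). ∎

### C.4 Completing the proofs

**Proof of Theorem 3.** Let $Y_t=\mathbb E[\bar x_t+\bar y_t]+2\rho$, so that $Y_1=2\rho$. We show that $Y_t\ge\rho$ for all $t\le T$.

Add (7) and (8) and take expectations. We simplify the two sums in three steps.

- Replacing the cosines by $1$ changes the sums by $O(\theta+W_t/\delta)$. This uses $|1-\cos z|\le|z|$, Lemma 5 and $\mu/\delta=\theta$.
- The resulting term $\sum_sa_{t,s}p_s\xi_s$ has mean zero, since $p_s$ is independent of $\xi_s$.
- Replacing the remaining variables by those of Definition 2 costs $O(\theta)$.

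With $\mu'=\mu/(1+\mu)$, we obtain
$$Y_{t+1}-Y_t=\lambda_{t+1}\mu'\Big(\mathbb EJ_t-Y_t+O\big(\theta+\mathbb EW_t/\delta\big)\Big).\tag{12}$$
Lemma 5 also gives $|Y_{t+1}-Y_t|=O(\mu)$.

Suppose that $Y_m<\rho$ for some $m\le T$. Let $n<m$ be the last earlier time with $Y_n\ge2\rho$. Then $Y_t\le2\rho+O(\mu)\le3\rho$ on $[n,m]$. Sum (12) over this interval, apply Lemmas 6–8, and recall that $c_0/R^2=4\rho$. This gives
$$Y_m-Y_n\ge\mu'\big(4\rho-3\rho-O(\theta)\big)(\Lambda_m-\Lambda_n)-O\big(\mu+\mu Th^2+\mu/\delta\big).$$
The first term is nonnegative because $\theta=o(\rho)$. The subtracted term is $O(\theta)$ by (3). Hence $Y_m-Y_n>-\rho$, which is a contradiction.

By Lemma 5, every iterate now satisfies $\mathbb E[x_t+y_t]+2\rho\ge\rho-O(\mu)\ge\rho/2$. By linearity, so does every output. Lemma 4 and Jensen's inequality give
$$\mathbb Ef(\hat w)-f_*\ge\frac{\mu\rho^2}{16}=\Omega\big((\beta T)^{-1/3}R^{-8}\big).$$
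Finally, normalize the loss and take $\kappa_0=1/(2C_0)$ and $\beta=\max\{2C_0\kappa,\,RT^{-2/5}\}$. ∎

**Proof of Corollary 1.** For the upper bound, we may assume $\bar d\le T$. Take $\zeta=(\bar d/T)^{1/4}$. The regularized algorithm is Algorithm 1 run on the losses $\ell_{i,t}+\frac\zeta2(\|u\|^2+\|v_i\|^2)$. After a constant rescaling, these satisfy our assumptions with block curvature $\Omega(\zeta)$. By Theorem 1(b), the regret for the original losses is at most
$$\zeta D^2+\widetilde O\big((\bar d/(\zeta T))^{1/3}\big)=\widetilde O\big((\bar d/T)^{1/4}\big).$$

For the lower bound, take $\beta=T^{-1/4}$, so that $\mu=T^{-1/4}R^{-4}\le\beta/2$. By Lemma 4, the loss (4) is jointly $\mu$-strongly convex.

Suppose first that $C_0\zeta\le\mu/2$. Subtract $\frac{C_0\zeta}2\|w\|^2$ from (4). The result is $\mu/2$-strongly convex and lies in $[0,1]$ after normalization. Its expectation is minimized at $u=v=(-\rho',0)$, where $\rho'=\rho\mu/(\mu-C_0\zeta)\in[\rho,2\rho]$. On the normalized loss, the regularized algorithm produces exactly the iterates analyzed above. Every output thus has $\mathbb E[\hat x+\hat y]+2\rho'\ge\rho/2$, and so has expected excess loss $\Omega(\mu\rho^2)$.

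Suppose instead that $C_0\zeta>\mu/2$. Use the loss $\frac12-\frac{\mu}{2C_0}x$. Every regularized iterate has $x\le1$, while the optimum has $x=30$. The excess loss is $\Omega(\mu)$. ∎

## D Proof for Theorem 4

Here $f$ is quadratic. Let $M$ be its Hessian with the blocks coupling $u$ and $v$ set to zero, and write $\|z\|_M^2=z^\top Mz$. Define
$$z_t=w_{t+1}-\bar w_t,\qquad V_t=\sum_sa_{t,s}\|w_s-\bar w_t\|_M^2,\qquad S_t=\big(\nabla f(\bar w_t)+Mz_t\big)\cdot(w_{t+1}-w_*).$$
The following lemma uses a negative quadratic offset, as in Rakhlin and Sridharan (2014).

**Lemma 9.** $\ \mathbb ES_t\le\frac14\mathbb E\big[\|z_t\|_M^2+V_t\big]+O\big(\lambda_t\bar d\log T+\Lambda_t-\Lambda_{t-\tau}\big)$.

*Proof.* Since gradients are affine, the global part of $S_t$ is $\nabla f^g_t(u_{t+1})\cdot(u_{t+1}-u_*)$. By first-order optimality and (1),
$$\nabla F_t(u_{t+1})\cdot(u_{t+1}-u_*)\le O(\Lambda_t-\Lambda_{t-\tau}).$$
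To compare these two expressions, define for fixed $u$
$$\phi_{i,s}(u)=\nabla_u\ell_{i,s}(u,v_{i,s})\cdot(u-u_*)-\nabla_u\ell_{i,s}(u_s,v_{i,s})\cdot(u_s-u_*).$$
Let $X_{i,s}(u)=\mathbb E[\phi_{i,s}(u)\mid\text{rounds before }s]-\phi_{i,s}(u)$. Then
$$\big(\nabla f^g_t(u)-\nabla F_t(u)\big)\cdot(u-u_*)=\frac1P\sum_{s,i}a_{t,s}X_{i,s}(u)+Z_t,$$
where $Z_t$ has mean zero and does not depend on $u$.

Boundedness of the data gives $|\phi_{i,s}(u)|=O(|x^g_{i,s}\cdot(u-u_s)|)$. Hence $X_{i,s}(u)$ is bounded and has conditional variance $O(\|u-u_s\|_{M_i}^2)$, where $M_i=\nabla_u^2L_i$. A centered variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$. Since $a_{t,s}\le\lambda_t$ by (2), a sufficiently small constant $c>0$ gives
$$\mathbb E\exp\Big(\frac c{\lambda_t}\sum_{s,i}a_{t,s}\Big[X_{i,s}(u)-\tfrac14\|u-u_s\|_{M_i}^2\Big]\Big)\le1 .$$
Sum this over a $1/T$-net and apply Jensen's inequality. We obtain
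$$\mathbb E\sup_u\frac1P\sum_{s,i}a_{t,s}\Big[X_{i,s}(u)-\tfrac14\|u-u_s\|_{M_i}^2\Big]\le O\Big(\frac{\lambda_td\log T}P+\frac1T\Big).$$

The same argument applies to client $i$, with error $O(\lambda_td_i\log T)$ and no delay term. Add the server's bound to the average of the clients' bounds. The offsets sum to
$$\tfrac14\sum_sa_{t,s}\|w_{t+1}-w_s\|_M^2=\tfrac14\big(\|z_t\|_M^2+V_t\big),$$
which proves the lemma. ∎

**Proof of Theorem 4.** We may assume $\bar d+\tau\le T$. Let
$$\Psi_t=f(\bar w_t)-f_*+\tfrac12\|\bar w_t-w_*\|_M^2+\tfrac12V_t ,$$
which is nonnegative and $O(1)$. We have $\bar w_{t+1}=\bar w_t+\lambda z_t$ and $V_{t+1}=(1-\lambda)V_t+\lambda(1-\lambda)\|z_t\|_M^2$. Therefore
$$\Psi_{t+1}-\Psi_t\le\lambda\Big[S_t-\nabla f(\bar w_t)\cdot(\bar w_t-w_*)-\tfrac12\|z_t\|_M^2-\tfrac12V_t\Big]+O(\lambda^2).$$
Convexity and Lemma 9 give
$$\mathbb Ef(\bar w_t)-f_*\le\frac{\mathbb E[\Psi_t-\Psi_{t+1}]}{\lambda_{t+1}}+O\big(\lambda_t\bar d\log T+\Lambda_t-\Lambda_{t-\tau}\big).$$

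Let $\lambda_*=((\bar d+\tau)T)^{-1/2}$. Since $1/\lambda_t$ is nondecreasing and at most $1/\lambda_*$, summation by parts bounds the sum of the first terms by $O(1/\lambda_*)$. The remaining terms sum to $O((\bar d\log T+\tau)\Lambda_T)$, and $\Lambda_T\le1+\ln T+\lambda_*T$. Dividing by $T$ proves the theorem. ∎
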